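# Mismatched Decoding: Exact Asymptotics of Cost-Constrained Random Coding at Nondegenerate Saddlepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ensemble-average error probability of cost-constrained random coding with $L$ auxiliary costs and a given decoding metric. The alphabets are general, and i.i.d. and constant-composition codes are special cases. We assume that the dual expression for the error exponent has a nondegenerate saddlepoint with finite moments. For discrete channels with positive transition probabilities and a positive metric, this holds unless the exponent vanishes identically.

At each fixed rate we find the error probability to within a factor $1+o(1)$, with no lattice restriction. For varying rates with convergent saddlepoints we find its exact order. The $1+o(1)$ result extends to these rates unless the limiting saddlepoint is lattice and has Gallager parameter in $(0,1)$. In the non-singular case, the polynomial order of the prefactor does not involve $L$.

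For a fixed error probability we obtain the ensemble-tight second-order rate and, under two further conditions, the ensemble-tight third-order term. We also show that two auxiliary costs, known to suffice for matching constant-composition coding, are necessary for some discrete channels and metrics.

## I. Introduction

A receiver that does not know the channel, or cannot afford maximum-likelihood (ML) decoding, must work with a fixed metric. The choice of random-coding ensemble then affects even the achievable rate, and constant-composition codes [2] can outperform i.i.d. codes.

Scarlett, Martinez and Guillén i Fàbregas [1] unified these two ensembles by conditioning i.i.d. codewords on several auxiliary cost constraints. They found the exponent of the resulting ensemble for discrete memoryless channels (DMCs), and proved its achievability for general alphabets. Their saddlepoint approximations are finer, but concern only upper bounds for the i.i.d. ensemble. The aim of this paper is to evaluate the error probability of the cost-constrained ensemble itself.

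### A. System Setup

The alphabets $\mathcal X$ and $\mathcal Y$ are standard Borel spaces, and $W(dy|x)$ is a memoryless channel. One of $M$ equiprobable codewords of length $n$ is sent. The decoder selects a codeword maximizing $\prod_j q(x_j,y_j)$, where $q\ge0$, and breaks ties uniformly at random.

We fix an input distribution $Q$ with output distribution $P_Y$, and assume that $q(X,Y)>0$ almost surely (a.s.) under $Q\times W$. The error probability averaged over independently drawn codewords is $\bar p_e(n,M)$.

### B. Notation

We write $f_n\sim g_n$ if $f_n/g_n\to1$. The letters $c,C$ denote positive constants, independent of $n$, that may change from line to line. The Gaussian tail function is $\mathsf Q$, and $\phi(\cdot\,;\Sigma)$ is the centered Gaussian density with covariance $\Sigma$. If $\Sigma$ is singular, its density, determinant and inverse are taken on its range. In dimension zero, densities and determinants equal one.

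A closed subgroup $\Gamma$ of a Euclidean space is linearly isomorphic to $\mathbb Z^k\times\mathbb R^{d-k}$, where $d$ is the dimension of its span. We write $\lambda_\Gamma$ for Haar measure on $\Gamma$ or on a coset, scaled to agree asymptotically on large balls with Lebesgue measure on the span. Thus each point of $h\mathbb Z$ has mass $h$. The group *generated* by a random vector is the smallest closed subgroup that contains it a.s.

### C. Overview of Previous Work

For the cost-constrained ensemble, [1] gives three results relevant here.

- The exponent is ensemble tight for DMCs.
- For general alphabets, an upper bound holds with a prefactor of order $n^{L(1+\rho)/2}$, where $\rho$ is Gallager's parameter.
- The constant-composition second-order rate is achievable with $L=2$, with third-order term $-\frac L2\log n$.

For i.i.d. codes with ML decoding, prefactors were studied by Dobrushin [3], Gallager [4], and Altuğ and Wagner [5]. Honda [6], [7] obtained the exact asymptotics at fixed rates, including the lattice and singular cases.

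The closest work on other ensembles is by Font-Segura, Martinez and Guillén i Fàbregas [8], [9]. They derived saddlepoint approximations with one or several costs, and found that balanced constant-composition codes on the binary symmetric channel have the same polynomial prefactor as i.i.d. codes. To our knowledge, a vanishing relative error for $\bar p_e$ has not been proved for general costs and metrics.

At a fixed error probability, [10] gives third-order terms for constant-composition codes on matched DMCs. For nearest-neighbor decoding of Gaussian codebooks, [11] gives ensemble-tight expansions with remainder $O(\log n)$.

We borrow several ideas. The Gaussian quadratic form in the pairwise error probability, and its averaging by a limit theorem that is local in only some coordinates, are due to Honda. The change of measure for the competing codeword follows [12] and [1]. Our local limit lemma is a variant of Stone's theorem [13], proved by the kernel argument in [14, Ch. 10].

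### D. Contributions

All results assume a saddlepoint in the sense of Section II, where sufficient conditions are also given.

1. Theorem 1 replaces the exponent of [1, Thms. 2–3] by a formula for $\bar p_e$ with vanishing relative error. It covers all fixed rates, and varying rates with convergent saddlepoints apart from one lattice case, in which it gives the exact order. In particular, the exponent is ensemble tight on general alphabets.
2. In the non-singular case with fixed $\rho\in(0,1)$, the prefactor is $\Theta(n^{-(1+\rho)/2})$ for every $L$. This improves the bound of [1] by a factor of order $n^{(L+1)(1+\rho)/2}$.
3. Theorem 2 gives the exact second-order rate for any choice of costs and, under two further conditions, the exact third-order term. For the optimized two-cost ensemble of [1] with positive $W$ and $q$ on finite alphabets, $-\log n$ becomes $+\frac12\log n$.
4. Corollary 2 shows that the bound of two auxiliary costs in [1] cannot be reduced in general.

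## II. Random-Coding Ensemble and Saddlepoints

### A. Cost-Constrained Ensemble

Let $a:\mathcal X\to\mathbb R^L$ satisfy $\mathbb E_Q[a]=0$ and $\mathbb E_Q|a|^3<\infty$, with nonsingular covariance $\Sigma_Q$. Let $B_n$ be convex Borel subsets of a fixed ball. Codewords are drawn from
$$
P_{\boldsymbol X}(d\boldsymbol x)=\frac1{\mu_n}Q^n(d\boldsymbol x)\,\mathbb 1\Big\{\sum_{j=1}^n a(x_j)\in B_n\Big\}.\tag{1}
$$
As in [1], we assume that $\mu_n=\Omega(n^{-L/2})$.

The ensemble of [1] takes $B_n$ to be a cube. Eliminating linearly dependent costs replaces the cube by another convex set. The case $L=0$ is i.i.d. coding. Constant-composition coding uses $|\mathcal X|-1$ centered indicator costs, with $B_n$ a single point.

Let $\mathbb A$ be the group generated by the difference of two independent copies of $a(X)$. The sum in (1) lies in a coset $\mathbb A_n$, whose Haar measure we denote by $\lambda_n$. Lemma 1 in Appendix A gives
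$$
\mu_n\sim\hat\mu_n\triangleq\phi(0;n\Sigma_Q)\lambda_n(B_n),\qquad \lambda_n(B_n)=\Theta(1).\tag{2}
$$

### B. Saddlepoints

For $\rho\in[0,1]$, $\eta=(s,r)\in[0,\infty)\times\mathbb R^L$ and $\theta\in\mathbb R^L$, define
$$
i(x,y)=\log\frac{q(x,y)^se^{r\cdot a(x)}}{\int Q(d\bar x)\,q(\bar x,y)^se^{r\cdot a(\bar x)}},\qquad
\Lambda=\log\mathbb E_{Q\times W}\big[e^{-\rho i(X,Y)+\theta\cdot a(X)}\big].
$$
After a reparametrization, the dual exponent of [1, Thm. 3] is
$$
E_r(R)=\sup_{\rho,\eta,\theta}\,(-\Lambda-\rho R).\tag{3}
$$

Suppose that $s>0$, that $\Lambda$ is finite, and that $i(X,Y)$ is a.s. finite. Unless indicated otherwise, $\mathbb P$ and $\mathbb E$ refer to the tilted law
$$
e^{-\rho i(x,y)+\theta\cdot a(x)-\Lambda}Q(dx)W(dy|x)\cdot e^{i(\bar x,y)}Q(d\bar x)\cdot e^{i(\bar x',y)}Q(d\bar x')\tag{4}
$$
of $(X,Y,\bar X,\bar X')$. We abbreviate $a(X)$ and $i(X,Y)$ to $a$ and $i$. Put
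$$
D=\Big(\log\frac{q(\bar X,Y)}{q(X,Y)},\ a(\bar X)-a(X)\Big),\qquad \Delta=\mathbb E[D\,|\,X,Y],
$$
and let $D'$ be $D$ with $\bar X'$ in place of $\bar X$. We use the following second moments:

- $\Sigma_a=\mathrm{Cov}(a)$ and $\Sigma_D=\mathrm{Cov}(D-\Delta)$.
- $V$ is the residual variance in the affine least-squares regression of $i$ on $a$.
- $\Xi$ is the residual covariance, and $b$ the coefficient of $i$, in the regression of $\Delta$ on $(a,i)$.

Let $\mathbb G\subseteq\mathbb R^{1+L}$ be the group generated by $D-D'$. Its span is the range of $\Sigma_D$, and we write the dimension of this span as $L+\gamma$. The laws (4) are mutually equivalent, so $\mathbb G$ and $\gamma$ do not depend on the parameters. We call $\gamma=1$ the *non-singular* case.

**Definition.** The parameters form a (nondegenerate) *saddlepoint at rate $R$* if:

1. $a$, $i$ and $D$ have finite moments of all orders;
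2. $\mathbb E[a]=0$ and $\mathbb E[D]=0$;
3. $\mathbb E[i]=R$ if $0<\rho<1$, $\ \mathbb E[i]\ge R$ if $\rho=1$, and $\mathbb E[i]\le R$ if $\rho=0$;
4. $V>0$, and $D\in\mathbb G$ a.s.

A sequence of saddlepoints is *regular* if the parameters, $\Lambda$ and the function $i$ converge pointwise to those of a saddlepoint, and each moment in item 1 stays bounded.

A constant sequence is regular. The condition $D\in\mathbb G$ holds whenever $Q\times W\ll Q\times P_Y$, since the law of $(X,Y,\bar X)$ is then absolutely continuous with respect to that of $(\bar X',Y,\bar X)$. If $\rho=0$, then $\mathbb E[a]=0$ forces $\theta=0$.

**Proposition 1.** *A saddlepoint at rate $R$ attains the supremum in (3). If $\gamma=1$ and $\rho>0$, it is the only maximizer. If $\gamma=1$ and $\rho=0$, then $\eta$ is the only maximizer of $\mathbb E_{Q\times W}[i]$.*

*Proof:* Mark the quantities for any other parameters with primes. Jensen's inequality gives
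$$
e^{-i'}\ge e^{-i}\,\mathbb E\big[e^{(\eta'-\eta)\cdot D}\,\big|\,X,Y\big]\ge e^{-i+(\eta'-\eta)\cdot\Delta}.
$$
When $\gamma=1$, a.s. equality requires $\eta'=\eta$. Taking logarithms and expectations proves the last claim. Applying Jensen's inequality again,
$$
\Lambda'-\Lambda\ge\log\mathbb E\,e^{(\rho-\rho')i+\rho'(\eta'-\eta)\cdot\Delta+(\theta'-\theta)\cdot a}\ge(\rho-\rho')\mathbb E[i]\ge(\rho-\rho')R.
$$
This proves the first claim. If equality holds and $\gamma=1$, then $\rho'(\eta'-\eta)=0$ and $(\rho-\rho')i+(\theta'-\theta)\cdot a$ is constant. Since $V>0$, we get $\rho'=\rho$ and $\theta'=\theta$, and hence $\eta'=\eta$ when $\rho>0$. ∎

**Proposition 2.** *In either case below, saddlepoints can be chosen at all rates so that every sequence of them has a regular subsequence.*

1. *The functions $a$ and $\log q$ are bounded, $Q\times W$ is equivalent to $Q\times P_Y$, and*
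$$\mathbb E_{Q\times W}[\log q]>\mathbb E_{Q\times P_Y}[\log q].\tag{5}$$
*In this case $\gamma=1$.*
2. *The alphabets are finite, $q=W$, and $\log\frac{W(Y|X)}{P_Y(Y)}$ is not a.s. an affine function of $a(X)$.*

*Proof:* See Appendix B. ∎

Case 1 contains every DMC with positive $W$ and $q$ that satisfies (5). If (5) fails for such a channel, Jensen's inequality gives $\Lambda\ge0$, so the exponent is identically zero.

## III. Saddlepoint Approximation of the Error Probability

### A. Preliminary Definitions

Fix a saddlepoint at rate $R$, and write points of $\mathbb G$ as $w=(w_0,w_a)$. For $u\in B_n$, let
$$
\kappa_+(u)=\int_{\mathbb G}e^{-\eta\cdot w}\,\mathbb 1\{w_0>0,\ u+w_a\in B_n\}\,\lambda_{\mathbb G}(dw).
$$
Define $\kappa_0(u)$, which accounts for ties, in the same way with $w_0=0$. Both are bounded because $s>0$. With $\|t\|^2=t^{\mathsf T}\Sigma_D^{-1}t$, set
$$
g_u(\alpha)=1-\int_0^1e^{-\alpha(\kappa_+(u)+v\kappa_0(u))}dv,\qquad
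F(u,z,t)=\mathbb 1\{u\in B_n\}\,e^{-\theta\cdot u-\rho z}\,g_u\big(e^{z-\|t\|^2/2}\big),
$$
$$
K_n=\frac{\phi(0;n\Sigma_D)}{\hat\mu_n}=\Theta(n^{-\gamma/2}),\qquad m_n=\log(MK_n)-n\mathbb E[i].
$$

The analysis rests on three statistics of the transmitted and received sequences:
$$
U=\sum_ja(X_j),\qquad Z=\log(MK_n)-\sum_ji(X_j,Y_j),\qquad T=\frac1{\sqrt n}\sum_j\Delta_j.\tag{6}
$$
Let $\mathbb H\subseteq\mathbb A\times\mathbb R$ be the group generated by the difference of two independent copies of $(a,-i)$. Then $(U,Z)$ lies in a coset $\mathbb H_n$. We call the saddlepoint *non-lattice* if $\mathbb H=\mathbb A\times\mathbb R$, and *lattice* otherwise.

Let $T_z$ be Gaussian with mean $b(m_n-z)/\sqrt n$ and covariance $\Xi$. For a measure $\nu_n$ specified in the theorem, define
$$
\hat{\mathbb E}[f]=\phi(0;n\Sigma_a)\int\mathbb E[f(u,z,T_z)]\,\phi(z-m_n;nV)\,\nu_n(du,dz).
$$
Our approximation is
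$$
\hat p_e(n,M)=\frac{K_n^{\rho}}{\hat\mu_n}\,\hat{\mathbb E}[F]\;e^{-nE_r(R)}.\tag{7}
$$
It involves only single-letter moments and integrals whose dimension does not depend on $n$.

### B. Main Result

**Theorem 1.** *Let $M_n=\lceil e^{nR_n}\rceil\to\infty$. Suppose that there is a regular sequence of saddlepoints at the rates $R_n$, with $\rho=\rho_n\to\rho^*$. Then*
$$
\bar p_e(n,M_n)=\Theta\bigg(\frac{n^{-\gamma\rho/2}}{1+\rho(1-\rho)\sqrt n}\;e^{-nE_r(R_n)}\bigg).\tag{8}
$$
*Moreover,*
$$
\bar p_e(n,M_n)\sim\hat p_e(n,M_n)\tag{9}
$$
*in each of the following cases, which together include every fixed rate:*

1. *$\rho^*\in\{0,1\}$ or the limiting saddlepoint is non-lattice, with $\nu_n(du,dz)=\lambda_n(du)\,dz$;*
2. *the saddlepoint does not depend on $n$ and $0<\rho<1$, with $\nu_n$ the Haar measure on $\mathbb H_n$.*

*Proof:* See Appendix C. ∎

The reason that $L$ does not appear in (8) is as follows. Conditioning a codeword on the constraints costs a factor $\mu_n^{-1}=\Theta(n^{L/2})$. When $\gamma=1$, the constraints also have probability $\Theta(n^{-L/2})$ under the tilted law, for both the transmitted and the competing codeword. The bound in [1] drops the constraints after tilting, and so loses this cancellation.

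For fixed rates, define
$$
C_n=\frac{(\det\Sigma_Q)^{(1+\rho)/2}}{(\det\Sigma_D)^{\rho/2}(\det\Sigma_a)^{1/2}\,\lambda_n(B_n)^{1+\rho}}\int_{B_n}e^{-\theta\cdot u}\int_0^1\big(\kappa_+(u)+v\kappa_0(u)\big)^\rho dv\,\lambda_n(du).
$$

**Corollary 1.** *Suppose that a saddlepoint exists at a fixed rate $R>0$. Then $-\frac1n\log\bar p_e(n,\lceil e^{nR}\rceil)\to E_r(R)$. If $0<\rho<1$ and the saddlepoint is non-lattice, then*
$$
\bar p_e\sim\frac{\Gamma(1-\rho)}{\rho}\cdot\frac{C_n\,e^{-nE_r(R)}}{(2\pi n)^{(1+\gamma\rho)/2}\sqrt{V\det(\mathbf I+\rho\Sigma_D^{-1}\Xi)}}.\tag{10}
$$
*If $\rho=1$ and $\mathbb E[i]>R$, then*
$$
\bar p_e\sim\frac{C_n\,e^{-nE_r(R)}}{(2\pi n)^{\gamma/2}\sqrt{\det\big(\mathbf I+\Sigma_D^{-1}(\Xi+Vbb^{\mathsf T})\big)}}.\tag{11}
$$
*If $\rho=1$ and $\mathbb E[i]=R$, the right-hand side of (11) is halved.*

*Proof:* The first claim follows from (8). For (10) we have $m_n=O(\log n)$, so dominated convergence lets us replace $\phi(z-m_n;nV)$ by $(2\pi nV)^{-1/2}$ and $T_z$ by $T\sim N(0,\Xi)$. We then use
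$$
\int_{\mathbb R} e^{-\rho z}(1-e^{-\alpha e^z})\,dz=\frac{\Gamma(1-\rho)}\rho\alpha^\rho,\qquad
\mathbb E\,e^{-\rho\|T\|^2/2}=\det(\mathbf I+\rho\Sigma_D^{-1}\Xi)^{-1/2}.
$$
For $\rho=1$, $F$ is bounded. It tends to $0$ as $z\to\infty$, and to $e^{-\theta\cdot u}(\kappa_++\kappa_0/2)e^{-\|t\|^2/2}$ on $B_n$ as $z\to-\infty$. Averaging $T_z$ over $z$ gives covariance $\Xi+Vbb^{\mathsf T}$. If $\mathbb E[i]>R$, then $m_n/\sqrt n\to-\infty$, which gives (11). If $\mathbb E[i]=R$, then $m_n/\sqrt n\to0$, and symmetry gives the factor $\frac12$. ∎

### C. i.i.d. and Constant-Composition Ensembles

Consider either ensemble with $\gamma=1$, so that $B_n$ is a single point $u_n$. The set $\{w_0:(w_0,0)\in\mathbb G\}$ is either $\bar h\mathbb Z$ for some $\bar h>0$, or $\mathbb R$. The double integral in $C_n$ is then, respectively,
$$
e^{-\theta\cdot u_n}\int_0^1\Big(\frac{\bar h}{e^{s\bar h}-1}+v\bar h\Big)^\rho dv\qquad\text{or}\qquad e^{-\theta\cdot u_n}s^{-\rho}.
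$$
For $L=0$ and $q=W$, (10) and (11) reduce to Honda's formulas [7].

## IV. Second- and Third-Order Coding Rates

### A. Cost-Constrained Ensemble

For $\epsilon\in(0,1)$, let $M^{\rm cost}(n,\epsilon)$ be the largest $M$ with $\bar p_e(n,M)\le\epsilon$.

**Theorem 2.** *Suppose that there is a saddlepoint with $\rho=0$ and $I\triangleq\mathbb E[i]>0$. Then*
$$
\log M^{\rm cost}(n,\epsilon)=nI-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n).\tag{12}
$$
*Suppose in addition that*

1. *$L=0$, or $\mathbb E[i\,|\,X]$ is an affine function of $a(X)$; and*
2. *$\mathbb A$ is discrete, or $q>0$ and $\gamma=1$.*

*Then*
$$
\log M^{\rm cost}(n,\epsilon)=nI-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+\frac\gamma2\log n+O(1).\tag{13}
$$

*Proof:* See Appendix D. ∎

Both additional conditions hold for i.i.d. and constant-composition codes. The first also holds for the two-cost ensemble of [1, Thm. 5] with optimized parameters, whose second cost is $\mathbb E[i\,|\,X]$.

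### B. Necessity of Two Auxiliary Costs

Consider a DMC with positive $W$, $q$ and $Q$ that satisfies (5). For the constant-composition ensemble (superscript cc), regard $r\cdot a(x)$ and $\theta\cdot a(x)$ as functions $r(x)$ and $\theta(x)$. Let $\mathcal S$ be the span of the constants and the costs of a given cost-constrained ensemble.

**Corollary 2.** *In this setting, the following hold.*

1. *At a rate whose constant-composition saddlepoint has $\rho>0$, the two exponents agree if and only if $r(\cdot),\theta(\cdot)\in\mathcal S$. The two error probabilities are then of the same order.*
2. *For $\epsilon<\frac12$, we have $\log M^{\rm cost}\ge\log M^{\rm cc}-o(\sqrt n)$ if and only if $r(\cdot)$ and $\mathbb E[i\,|\,X=\cdot]$, taken at $\rho=0$, lie in $\mathcal S$. The two logarithms then differ by $O(1)$.*
3. *For each $|\mathcal X|\ge3$, there exist $(W,q,Q)$ for which no single cost matches the second-order rate for $\epsilon<\frac12$, or the exponent at the rates with sufficiently small $\rho>0$.*

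*Proof:* Parameters of the cost-constrained ensemble are also parameters of the constant-composition ensemble. Conversely, a constant-composition saddlepoint whose functions lie in $\mathcal S$ is a saddlepoint of the cost-constrained ensemble. Part 1 therefore follows from Propositions 1–2 and (8).

For the same reason, the two values of $I$ agree exactly when $r(\cdot)\in\mathcal S$. In that case $V-V^{\rm cc}$ is the squared $L^2(Q)$ distance from $\mathbb E[i\,|\,X]$ to $\mathcal S$. Part 2 now follows from Theorem 2.

For part 3, choose $W$ and $Q$ so that the divergence $k(x)=D_{\rm KL}(W(\cdot|x)\|P_Y)$ is not constant. Choose $\alpha\notin\mathrm{span}\{1,k\}$ and set $q(x,y)=W(y|x)e^{-\alpha(x)}$. At $\rho=0$ we have $s=1$, $r=\alpha$ and $\mathbb E[i\,|\,X]=k$, modulo constants. Expanding the equation $\mathbb E[a]=0$ to first order in $\rho$ shows that $(r,\theta/\rho)\to(\alpha,k)$ modulo constants as $\rho\to0$. The two required functions are thus linearly independent modulo constants in both cases. ∎

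## V. Discussion and Conclusion

At a nondegenerate saddlepoint, the error probability of cost-constrained random coding has a single-letter asymptotic description. In the non-singular case, costs that leave the exponent unchanged affect only a bounded factor.

The results have three limitations. When varying rates approach a lattice saddlepoint with $0<\rho^*<1$, we obtain the order (8) but not the constant. We do not treat $V=0$, or suprema in (3) that are unattained or attained only at $s=0$. Finally, all lower bounds concern the ensemble average and not the best code.

## Appendix

We use Lyapunov's central limit theorem, Lévy's continuity theorem, and two standard inequalities (see, e.g., [15]).

- *Moment inequality:* for i.i.d. centered $\omega_j$ and $p\ge2$, $\ \mathbb E|\sum_{j\le n}\omega_j|^p\le C_pn^{p/2}\,\mathbb E|\omega_1|^p$.
- *Berry–Esseen:* consider a sum of independent real variables with total variance $v>0$ and total third absolute central moment $v_3$. Its distribution function is uniformly within $Cv_3/v^{3/2}$ of the Gaussian one with the same mean and variance.

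### A. Local Limit Lemmas

Let $\Gamma$ be a closed subgroup spanning $\mathbb R^d$. Let $\mathcal F_\Gamma$ be the set of frequencies that becomes $[-\pi,\pi]^k\times\mathbb R^{d-k}$ in coordinates where $\Gamma=\mathbb Z^k\times\mathbb R^{d-k}$. If the difference of two independent copies of $\xi$ generates $\Gamma$, then $|\mathbb Ee^{\mathrm i\tau\cdot\xi}|<1$ on $\mathcal F_\Gamma\setminus\{0\}$.

Call functions $f_n(v,t)$ on $\Gamma\times\mathbb R^m$ *tame* if they are uniformly bounded, vanish outside a fixed compact set, and satisfy
$$
\lim_{\delta\to0}\ \sup_n\int_\Gamma\sup_t\,\mathrm{osc}_\delta f_n(v,t)\,\lambda_\Gamma(dv)=0.
$$
Here $\mathrm{osc}_\delta$ is the oscillation over the open $\delta$-ball of $\Gamma\times\mathbb R^m$. After multiplication by a compactly supported Lipschitz cutoff, the following are tame:

- uniformly bounded, uniformly Lipschitz functions;
- indicators of convex sets in $v$, since on each component of $\Gamma$ the $\delta$-neighborhood of the boundary has measure $O(\delta)$ within a fixed ball;
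- mixtures of such indicators with bounded total weight, by Fubini's theorem;
- Lipschitz functions, including products, of finitely many functions of these types.

The third type includes $\kappa_+$ and $\kappa_0$.

For each $n$, let $(\xi_j,\omega_j)$, $j\le n$, be independent vectors in $\mathbb R^d\times\mathbb R^m$ with $\mathbb E\,\omega_j=0$. Their laws may depend on $n$. Let $1\le\sigma_n=o(\sqrt n)$, and let $S_n$ be $\sum_j\xi_j$ with its last coordinate divided by $\sigma_n$. Put
$$
T_n=\frac1{\sqrt n}\sum_j\omega_j,\qquad N_n=\sqrt n\,\mathrm{diag}(1,\dots,1,\sigma_n^{-1}),\qquad \Psi_n(\tau,\tau')=\mathbb E\,e^{\mathrm i\tau\cdot S_n+\mathrm i\tau'\cdot T_n}.
$$
Consider two conditions.

**(a)** The average third absolute central moment of $(\xi_j,\omega_j)$ is bounded. The average covariance converges to that of a centered Gaussian vector $(S_\infty,T_\infty)$, where $S_\infty$ has a density $\phi_\infty$ on $\mathbb R^d$.

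**(b)** $S_n$ lies a.s. in a coset $\Gamma_n$ of $\Gamma$. For every $\tau'$, every $\delta>0$ and every compact $\mathcal K\subseteq\mathcal F_\Gamma$, the integral of $|\Psi_n(\tau,\tau')|$ over $\{\tau\in\mathcal K:|N_n\tau|>\delta\sqrt n\}$ is $o(n^{-d/2})$.

**Lemma 1.** *Under (a),*
$$
\sup_x\mathbb P\Big[\Big|\sum_j\xi_j-x\Big|\le1\Big]=O(n^{-d/2}).\tag{14}
$$
*Under (a) and (b), for tame $f_n$, any $x_n\in\Gamma_n$, and $y_n=N_n^{-1}(x_n-\mathbb ES_n)$,*
$$
\det N_n\cdot\mathbb E f_n(S_n-x_n,T_n)=\phi_\infty(y_n)\int_\Gamma\mathbb E[f_n(v,T_\infty)\,|\,S_\infty=y_n]\,\lambda_\Gamma(dv)+o(1).\tag{15}
$$

*Proof:* Symmetrization gives $|\mathbb Ee^{\mathrm i\zeta}|^2\le\exp(-\mathrm{Var}\,\zeta+\frac43\mathbb E|\zeta-\mathbb E\zeta|^3)$ for real $\zeta$. Hence, by (a), for a small fixed $\delta$,
$$
|\Psi_n(\tau,\tau')|\le C_{\tau'}\,e^{-c|N_n\tau|^2}\quad\text{when }|N_n\tau|\le\delta\sqrt n.\tag{16}
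$$
For (14), set $\sigma_n=1$. Take a nonnegative integrable function that is at least one on the unit ball and whose Fourier transform is supported in $|\tau|\le\delta$. Fourier inversion and (16) give the bound.

For (15), choose a positive, continuous, integrable $\chi$ on $\Gamma$ whose transform has compact support in $\mathcal F_\Gamma$. One choice is the product of $e^{-|v_l|}$ over the integer coordinates and $\mathrm{sinc}^2(v_l)+\mathrm{sinc}^2(\sqrt2v_l)$ over the real ones.

Fix $\tau_0,\tau'$ and put $\chi_0(v)=\chi(v)e^{\mathrm i\tau_0\cdot v}$. Fourier inversion on $\Gamma$ gives
$$
\mathbb E\big[\chi_0(S_n-x_n)e^{\mathrm i\tau'\cdot T_n}\big]=(2\pi)^{-d}\int_{\mathcal F_\Gamma}\hat\chi_0(\tau)e^{-\mathrm i\tau\cdot x_n}\Psi_n(\tau,\tau')\,d\tau.
$$
Multiply by $\det N_n\le n^{d/2}$. By (b), the region $|N_n\tau|>\delta\sqrt n$ contributes $o(1)$. On the rest, change the variable to $N_n\tau$ and use the central limit theorem, with (16) as the dominating bound. The result is
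$$
\phi_\infty(y_n)\,\mathbb E[e^{\mathrm i\tau'\cdot T_\infty}\,|\,S_\infty=y_n]\int\chi_0\,d\lambda_\Gamma+o(1).
$$

It suffices to consider subsequences on which $y_n$ converges or $|y_n|\to\infty$. Weight the law of $(S_n-x_n,T_n)$ by $\chi(v)\det N_n$. By Lévy's theorem these finite measures converge weakly, with limit zero if $|y_n|\to\infty$. Since $\chi>0$, (15) holds for each fixed continuous $f$ with compact support. By the Arzelà–Ascoli theorem, it holds uniformly over bounded, uniformly Lipschitz families with a common compact support.

Finally, let $f_n$ be tame with $|f_n|\le C$. Define $f_n^+(p)=\sup_{p'}\{f_n(p')-2C|p-p'|/\delta\}$, and define $f_n^-$ symmetrically. For fixed $\delta$ these form such a family. They satisfy $f_n^-\le f_n\le f_n^+$ and $f_n^+-f_n^-\le\mathrm{osc}_\delta f_n$. Let $n\to\infty$ and then $\delta\to0$. ∎

**Lemma 2.** *Suppose that the pairs $(\xi_j,\omega_j)$ are i.i.d. for each $n$, that the $\xi_j$ satisfy (a), and that $\mathbb E|\omega_1|^p$ is bounded for some $p\ge2$. Then*
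$$
\sup_x\mathbb E\Big[(1+|T_n|)^p\,\mathbb 1\Big\{\Big|\sum_j\xi_j-x\Big|\le1\Big\}\Big]=O(n^{-d/2}).
$$

*Proof:* Split the indices into two halves, and write $T_n=T'+T''$ accordingly. Then $(1+|T_n|)^p\le C(1+|T'|^p+|T''|^p)$. For the term $|T'|^p$, condition on the first half, apply (14) to the second, and use the moment inequality. The other terms are handled in the same way. ∎

### B. Proof of Proposition 2

*Case 1.* By (5), $\log q$ is not a.e. of the form $\alpha(x)+\beta(y)$. Since $\Sigma_Q$ is nonsingular, $s\log q+r\cdot a$ is a.e. a function of $y$ only when $\eta=0$. It follows that $\gamma=1$, and that $V>0$ whenever $s\ne0$.

Allow all real $\rho$ and all $\eta\in\mathbb R^{1+L}$ for now. The function $\Lambda$ is analytic. It is coercive in $\theta$, with positive definite Hessian $\Sigma_a$. Its minimizer $\theta(\rho,\eta)$ is therefore analytic, and $\theta(0,\eta)=0$. Thus $f(\rho,\eta)=\rho^{-1}\min_\theta\Lambda$ extends analytically to $\rho=0$, with
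$$
f(0,\eta)=-\mathbb E_{Q\times W}[i],\qquad \nabla_\eta f(\rho,\eta)=\mathbb E[D].
$$

For $\rho>0$, the Hessian of $\Lambda$ in $(\eta,\theta)$ is $\rho\,\mathrm{diag}(\Sigma_D,0)+\mathrm{Cov}\big((\rho\Delta,a)\big)$, which is positive definite. The Hessian of $f(0,\cdot)$ is $\Sigma_D$. Hence $f(\rho,\cdot)$ is strictly convex for $\rho\in[0,1]$.

Jensen's inequality gives $f(\rho,\eta)\ge f(0,\eta)$ for these $\rho$. For $\eta\neq0$,
$$
\lim_{t\to\infty}\frac{f(0,t\eta)}t=\mathbb E_{Q\times W}\Big[\operatorname*{ess\,sup}_{\bar x}\ \eta\cdot D\Big]>0,
$$
by the first paragraph and the equivalence of $Q\times W$ and $Q\times P_Y$. So $f(\rho,\cdot)$ is coercive, uniformly in $\rho\in[0,1]$. Its unique minimizer $\eta(\rho)$ is therefore continuous, and gives $\mathbb E[D]=0$ and $\mathbb E[a]=0$.

By (5), $f(\rho,0)=0$ and $\nabla_\eta f(\rho,0)=(-c,0)$ with $c>0$. The minimum is thus negative, while convexity gives $f(\rho,\eta)\ge-cs$. Hence $s(\rho)>0$.

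*Case 2.* Take $s=1/(1+\rho)$ and $\theta=(1+\rho)r$. Then $X$ and $\bar X$ have the same conditional law given $Y$, so $\mathbb E[D]=0$. Moreover,
$$
\Lambda=\log\sum_y\Big(\sum_xQ(x)W(y|x)^se^{r\cdot a(x)}\Big)^{1+\rho}.
$$
This is strictly convex and coercive in $r$. Its minimizer is continuous in $\rho$ and gives $\mathbb E[a]=0$.

If $V=0$, then $i$ is affine in $a$, and $\mathbb E[a]=0$ forces $(X,Y)$ to have law $Q\times W$. Then $i=\log(W/P_Y)$, contrary to the hypothesis.

*Conclusion.* In both cases we have a continuous family indexed by $\rho\in[0,1]$, with $a$, $i$ and $D$ uniformly bounded. Given $R$, item 3 of the definition holds at an endpoint or, by the intermediate value theorem, in the interior. Compactness of $[0,1]$ gives regular subsequences. ∎

### C. Proof of Theorem 1

We suppress the dependence of the parameters on $n$. By Scheffé's lemma, the laws (4) converge in total variation. Together with the moment bounds, this gives convergence of all the covariances in Section II-B. Define
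$$
\beta_n=n^{-(L+1)/2},\qquad J_n=\frac{\sqrt n}{1+\rho(1-\rho)\sqrt n},\qquad h(z)=\min\{e^{-\rho z},e^{(1-\rho)z}\}.
$$

#### 1) Change of measure

Given the transmitted and received sequences, let $p_+$ and $p_0$ be the probabilities that an independent codeword has a larger or an equal metric, respectively. Breaking ties with independent uniform labels, the conditional error probability is
$$
\pi_n=1-\int_0^1(1-p_+-vp_0)^{M-1}dv=\Big(1+O\Big(\frac1M\Big)\Big)\Big(1-\int_0^1e^{-(M-1)(p_++vp_0)}dv\Big).\tag{17}
$$
The second equality uses $0\le e^{-x}-(1-x/k)^k\le x^2e^{-x}/k\le(1-e^{-x})/k$, valid for $0\le x\le k$ and $k\ge1$.

Let the $n$ letters be i.i.d. with law (4), and put $S=\sum_jD_j=(S_0,S_a)$. With the statistics (6), we have the exact identities
$$
\bar p_e=\frac{(MK_n)^\rho e^{n\Lambda}}{\mu_n}\,I_n,\qquad I_n\triangleq\mathbb E\big[\mathbb 1\{U\in B_n\}e^{-\theta\cdot U-\rho Z}\pi_n\big],\tag{18}
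$$
$$
Mp_+=\frac{e^Z}{\mu_nK_n}\,\mathbb E\big[e^{-\eta\cdot S}\,\mathbb 1\{S_0>0,\ U+S_a\in B_n\}\,\big|\,\boldsymbol X,\boldsymbol Y\big].\tag{19}
$$
The formula for $p_0$ has $S_0=0$ instead. By (2) and Proposition 1, it suffices to show that $I_n=\Theta(\beta_nJ_n)$ and, in the cases listed for (9), that $I_n=\hat{\mathbb E}[F]+o(\beta_nJ_n)$.

#### 2) Pairwise probabilities

We work in the span of $\mathbb G$. If $\mathbb G=\{0\}$, then (20) below is immediate from (19).

The conditional law of $D-\Delta$ given $(X,Y)$ depends only on $Y$. Let $\varphi_y$ be its characteristic function. Call $\boldsymbol y$ *good* if:

- the average conditional covariance of the $D_j$ is within $n^{-1/4}$ of $\Sigma_D$;
- the average conditional third absolute central moment is at most a large constant;
- the integral of $\prod_j|\varphi_{y_j}(\tau)|$ over $\{\tau\in\mathcal F_{\mathbb G}:A_n^{-1}\le|\tau|\le A_n\}$ is at most $n^{-L-1}$, for a sequence $A_n\to\infty$ chosen below.

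By the moment inequality, the first two properties fail with probability $O(n^{-p})$ for every $p$.

For the third, note that $\mathbb E|\varphi_Y(\tau)|^2=\mathbb Ee^{\mathrm i\tau\cdot(D-D')}$. This converges uniformly to a continuous function that is less than one on $\mathcal F_{\mathbb G}\setminus\{0\}$. With $A_n$ replaced by a constant, the expected integral is therefore exponentially small. If $A_n\to\infty$ slowly enough, it is at most $e^{-\sqrt n}$. Markov's inequality then shows that $\boldsymbol Y$ is good with probability $1-O(n^{-p})$ for every $p$.

Along any sequence of good outputs, the conditional laws of the $D_j$ satisfy (a) and (b), with $\Gamma=\mathbb G$ and $\sigma_n=1$. The integrand in (19), restricted to $S_0\le A$, is tame. By (14), the part with $S_0>A$ contributes at most $Ce^{-sA}n^{-(L+\gamma)/2}$ to the expectation. Apply (15) with $x_n=0$ and $y_n=-T$, and let $A\to\infty$. This gives
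$$
(M-1)p_*=e^Z\big(\kappa_*(U)e^{-\|T\|^2/2}+o(1)\big),\qquad *\in\{+,0\}.\tag{20}
$$
Since the sequence was arbitrary, (20) is uniform over good outputs and $U\in B_n$. In particular, $e^{-\rho Z}\pi_n\le Ch(Z)$ there.

For all other outputs, (19) gives $e^{-\rho Z}\pi_n\le Cn^{(L+1)/2}$. Their contribution is smaller than any power of $n$, and we ignore them from now on.

We also need a lower bound on $\kappa_++\kappa_0$. For $u\in\mathbb A_n$ and small $\delta>0$, let
$$
\psi_\delta(u)=\min\big\{1,\ [\delta^{-1}\mathrm{dist}(u,\mathbb A_n\setminus B_n)-1]^+\big\}.
$$
This function is Lipschitz and vanishes off $B_n$. If $\psi_\delta(u)>0$, then $u+w_a\in B_n$ for all $w\in\mathbb G$ with $|w|\le\delta$. By symmetry, at least half of the Haar measure of this ball has $w_0\ge0$. Using also the convexity of $B_n$, we obtain
$$
\kappa_++\kappa_0\ge c_\delta>0\ \text{ on }\{\psi_\delta>0\},\qquad \int_{B_n}(1-\psi_\delta)\,d\lambda_n=O(\delta).\tag{21}
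$$

#### 3) Local estimates for $(U,Z,T)$

Put $\Upsilon=1+|T|+|Z-m_n|/\sqrt n$. Lemma 2 gives, uniformly in $k\in\mathbb Z$,
$$
\mathbb E\big[\Upsilon^4\,\mathbb 1\{U\in B_n,\ Z\in[k,k+1]\}\big]\le C\beta_n.\tag{22}
$$
We also have
$$
\sum_kh(k)\Big(1+\frac{|k-m_n|}{\sqrt n}\Big)^{-2}\le C\min\Big\{\sqrt n,\frac1{\rho(1-\rho)}\Big\}\le CJ_n.
$$
Hence, for $A\ge1$,
$$
\mathbb E\big[h(Z)\,\mathbb 1\{U\in B_n,\ \Upsilon\ge A\}\big]\le CA^{-2}\beta_nJ_n.\tag{23}
$$
Both (22) and (23) also hold for $\hat{\mathbb E}$, by its Gaussian form. Taking $A=1$ gives $I_n=O(\beta_nJ_n)$.

Lemma 1 applies to $(U,Z/\sigma_n)$ and $T$ in three situations:

- **(S1)** $\sigma_n\to\infty$ and $\Gamma=\mathbb A\times\mathbb R$;
- **(S2)** $\sigma_n=1$, the limiting saddlepoint is non-lattice, and $\Gamma=\mathbb A\times\mathbb R$;
- **(S3)** $\sigma_n=1$, the saddlepoint is constant, and $\Gamma=\mathbb H$.

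Condition (a) follows from regularity and $V>0$. For (b), the characteristic function of $(a,-i)$ converges uniformly on compact sets, and the term $\tau'\cdot\Delta/\sqrt n$ changes it by $o(1)$. In (S2) and (S3), the limit has modulus less than one on $\mathcal F_\Gamma\setminus\{0\}$. In (S1), the frequency multiplying $i$ tends to zero, while that multiplying $a$ stays in a compact subset of $\mathcal F_{\mathbb A}\setminus\{0\}$. In each situation, $|\Psi_n|$ is therefore exponentially small on the set in (b).

Now consider a tame function of $(u,(z-z_n)/\sigma_n,t)$, where $z_n-m_n=O(\sqrt n)$. We can center it at a point of the coset, since $\Gamma$ spans the space and hence meets every ball of some fixed radius. On its support, the Gaussian density varies by a factor $1+o(1)$ and the mean of $T_z$ varies by $o(1)$. Thus (15) becomes
$$
\mathbb E[f]=\hat{\mathbb E}[f]+o(\sigma_n\beta_n),\tag{24}
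$$
uniformly over such $z_n$. Here $\nu_n$ is Haar measure on $\mathbb H_n$ in (S3), and the product measure otherwise.

#### 4) The case $0<\rho^*<1$

Here $J_n=\Theta(1)$ and $m_n=O(\log n)$. By (22)–(23), the regions $|Z|>A$ and $|T|>A$ contribute at most $C(e^{-cA}+A^{-2})\beta_n$ to each of $I_n$, $\mathbb E[F]$ and $\hat{\mathbb E}[F]$.

On $|Z|\le A$, (17) and (20) give $\pi_n=g_U(e^{Z-\|T\|^2/2})+o(1)$. Hence $I_n=\mathbb E[F]+o(\beta_n)$. With Lipschitz cutoffs in $z$ and $t$, the function $F$ is tame. In situations (S2) and (S3), applying (24) and letting $A\to\infty$ gives $I_n=\hat{\mathbb E}[F]+o(\beta_n)$.

It remains to show that $I_n\ge c\beta_n$, with no lattice assumption. Fix $\delta$ with $\int\psi_\delta\,d\lambda_n\ge c$, and let
$$
\mathcal E_A=\{\psi_\delta(U)>0,\ |Z|\le A,\ |T|\le A\}.
$$
By (20)–(21), the integrand of $I_n$ is bounded below on $\mathcal E_A$ for each fixed $A$. It thus suffices to find $A$ with $\liminf_n\mathbb P[\mathcal E_A]/\beta_n>0$.

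If there were none, we could choose increasing $n_k\ge k^4$ with $\mathbb P[\mathcal E_k]\le\beta_{n_k}$ at length $n_k$. But (24) in situation (S1), with $\sigma_{n_k}=k$, gives $\mathbb P[\mathcal E_k]\ge ck\beta_{n_k}$ for large $k$. This is a contradiction.

#### 5) The case $\rho^*\in\{0,1\}$

Now $J_n\to\infty$, and we set $\sigma_n=\sqrt{J_n}$. Let $f(u,t)$ be uniformly bounded, zero off $B_n$, and tame after a cutoff in $t$. We claim that
$$
\mathbb E[h(Z)f(U,T)]=\hat{\mathbb E}[hf]+o(\beta_nJ_n).\tag{25}
$$
The function $h$ decays at a rate bounded away from zero on one half-line, which contributes $O(\beta_n)$ by (22). Divide the other half-line into intervals of length $\sigma_n$. On each of them $h$ is constant to within a factor $1+o(1)$, because $\min\{\rho,1-\rho\}\sigma_n\to0$.

Apply (24) in situation (S1) to the intervals within $A\sqrt n$ of $m_n$. The errors sum to $o(\beta_n)$ times the integral of $h$ over those intervals, which is $o(\beta_nJ_n)$. The other intervals and the cutoff in $t$ are controlled by (23). Letting $A\to\infty$ proves (25).

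*Suppose $\rho^*=1$.* The region $Z\ge-\sigma_n$ contributes $O(\sigma_n\beta_n)=o(\beta_nJ_n)$. On $Z<-\sigma_n$ and $U\in B_n$, by (17) and (20), both $F$ and the integrand of $I_n$ equal $h(Z)(f(U,T)+o(1))$, where
$$
f(u,t)=\mathbb 1\{u\in B_n\}\,e^{-\theta\cdot u}\big(\kappa_+(u)+\tfrac12\kappa_0(u)\big)e^{-\|t\|^2/2}.
$$

*Suppose $\rho^*=0$.* Take $f(u,t)=\mathbb 1\{u\in B_n\}e^{-\theta\cdot u}$. The region $Z\le\sigma_n$ contributes $o(\beta_nJ_n)$. On $\{Z>\sigma_n,\ |T|\le A,\ \psi_\delta(U)>0\}$, both $\pi_n$ and $g_U$ equal $1-o(1)$, by (20)–(21). They lie in $[0,1]$ everywhere. By (23), and by (25) applied to $\mathbb 1_{B_n}-\psi_\delta$, the remaining region contributes at most $(CA^{-2}+C\delta+o(1))\beta_nJ_n$. We let $A\to\infty$ and $\delta\to0$.

In both cases, (25) shows that $I_n$ and $\hat{\mathbb E}[F]$ each equal $\hat{\mathbb E}[hf]+o(\beta_nJ_n)$.

Finally, $m_n=n(R_n-\mathbb E[i])+O(\log n)$. By item 3 of the definition of a saddlepoint, $m_n$ is $O(\log n)$ unless it lies on a half-line where $h\equiv1$. Thus $\int_{|z-m_n|\le\sqrt n}h(z)\,dz\ge cJ_n$. For these $z$, the mean of $T_z$ is bounded. Together with (21), this gives $\hat{\mathbb E}[hf]\ge c\beta_nJ_n$. ∎

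### D. Proof of Theorem 2

Since $\bar p_e$ is nondecreasing in $M$, it suffices to consider $\log M=nI+O(\sqrt n)$. Steps 1 and 2 of Appendix C, and (22), do not use the relation between $M$ and the saddlepoint. We apply them with $\rho=0$ and $\theta=0$.

Let $\mathbb P_B$ and $\mathbb E_B$ denote conditioning on $U\in B_n$. Then $\bar p_e=\mathbb E_B[\pi_n]$, and (22) gives
$$
\mathbb P_B\big[Z\in[k,k+1],\ |T|\ge A\big]\le C(1+A)^{-4}n^{-1/2},\qquad A\ge0.\tag{26}
$$
Since $\pi_n\le Ce^Z$ on good outputs, summing over $k<0$ yields
$$
\bar p_e=\mathbb P_B[Z\ge0]-\mathbb E_B\big[(1-\pi_n)\mathbb 1\{Z\ge0\}\big]+O(n^{-1/2}).\tag{27}
$$

#### 1) Second-order term

On $\{Z>n^{1/4},\ |T|\le A,\ \psi_\delta(U)>0\}$ we have $\pi_n=1-o(1)$. By (26), Lemma 2, Lemma 1 and (21), the rest of $\{Z\ge0\}$ has conditional probability at most $CA^{-2}+C\delta+o(1)$. The middle term of (27) is therefore $o(1)$.

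Lemma 1 with $\xi=a$ and $\omega=i-I$ shows that $n^{-1/2}\sum_j(i(X_j,Y_j)-I)$ converges in law to $N(0,V)$ under $\mathbb P_B$. This proves (12).

#### 2) The first term of (27)

Assume the two additional conditions. We claim that
$$
\mathbb P_B[Z\ge0]=\mathsf Q\bigg(\frac{nI+\frac\gamma2\log n-\log M}{\sqrt{nV}}\bigg)+O(n^{-1/2}).\tag{28}
$$
For $L=0$, this is the Berry–Esseen inequality. Otherwise, condition 1 gives $V=\mathbb E[\mathrm{Var}(i\,|\,X)]$, and $\sum_ji(x_j,Y_j)$ has mean $nI+O(1)$ for every codeword $\boldsymbol x$.

Let $v(\boldsymbol x)$ and $v_3(\boldsymbol x)$ be the total variance and total third absolute central moment of this sum. Lemma 2 with $\xi=a$ gives $\mathbb E_B|v-nV|^2=O(n)$ and $\mathbb E_B[v_3]=O(n)$. In particular, $\mathbb P_B[v<nV/2]=O(1/n)$.

When $v\ge nV/2$, the Berry–Esseen error is at most $Cv_3n^{-3/2}$. Replacing $v$ by $nV$ changes the Gaussian distribution function by at most $C|v-nV|/n$. Averaging over the codeword proves (28).

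#### 3) A uniform lower bound on $\kappa_++\kappa_0$

We show that $\kappa_++\kappa_0\ge c$ on all of $B_n\cap\mathbb A_n$. If $\mathbb A$ is discrete, this is (21) with $\delta$ small.

Otherwise $q>0$ and $\gamma=1$. The law of $(\bar X,\bar X')$ is then equivalent to $Q\times Q$, so the projection $w\mapsto w_a$ of $\mathbb G$ is dense in $\mathbb A$. By (21), for a fixed small $\delta$ there are points $u_n$ with $\psi_\delta(u_n)>0$. The differences $u_n-u$, for $u\in B_n\cap\mathbb A_n$, lie in a fixed compact subset of $\mathbb A$. Choose finitely many points of $\mathbb G$ whose projections come within $\delta/3$ of every point of this subset.

Since $\mathbb R^{1+L}/\mathbb G$ is compact, the points $(k,0)$, $k\in\mathbb N$, accumulate in this quotient. Taking differences, $\mathbb G$ contains points with $|w_a|<\delta/3$ and $w_0$ arbitrarily large. Add one of these to each chosen point, so that all first coordinates exceed $\delta$. For each $u$, the $\delta/3$-ball of $\mathbb G$ around one of the resulting points lies in the domain of integration of $\kappa_+(u)$. Hence $\kappa_+(u)\ge c$.

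#### 4) A lower bound on the pairwise probability

We next show that, outside a set of outputs whose probability is smaller than any power of $n$,
$$
(M-1)(p_++p_0)\ge c\,e^{Z-C|T|^2}\qquad\text{whenever }U\in B_n\text{ and }|T|\le c\sqrt n.\tag{29}
$$
Condition on $(\boldsymbol X,\boldsymbol Y)$ and work in the span of $\mathbb G$. Put $\xi_j=D_j-\Delta_j$ and $S'=\sum_{j\le n/2}\xi_j$. Let $\tilde\xi_j$ be $\xi_j\mathbb 1\{|\xi_j|\le\ell\}$ minus its conditional mean, where $\ell$ is a large constant.

By the moment inequality and Step 2 of Appendix C, we may assume that the second half of $\boldsymbol Y$ is good, and that
$$
\Omega\triangleq\sum_{j\le n/2}\mathbb E[\xi_j\tilde\xi_j^{\mathsf T}\,|\,Y_j]\succeq cn\mathbf I,\qquad \sum_{j\le n/2}\mathbb E[|\xi_j|^2\,|\,Y_j]\le Cn.
$$

Put $\tau=-\sqrt n\,\Omega^{-1}T$. If $|T|\le c\sqrt n$, then $|\tau\cdot\tilde\xi_j|\le1$, so $\prod_{j\le n/2}(1+\tau\cdot\tilde\xi_j)$ is a probability density. Under this density, $S'$ has mean $-\sqrt nT$ and total variance at most $Cn$. By Chebyshev's inequality, the event
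$$
\mathcal E=\{|S'+\sqrt nT|\le C\sqrt n\}
$$
has tilted probability at least $\frac12$. The density has second moment at most $(1+4\ell^2|\tau|^2)^n\le e^{C|T|^2}$. By the Cauchy–Schwarz inequality, $\mathcal E$ has untilted probability at least $\frac14e^{-C|T|^2}$.

Given any first half in $\mathcal E$, the conditional mean of $S$ is $O(\sqrt n)$. Apply (15) to the second half, as in the proof of (20), and use Step 3 above. The expectations in (19) for $p_+$ and $p_0$, conditioned on this first half, then sum to at least $cn^{-(L+\gamma)/2}$. This proves (29).

#### 5) Completion of the proof

From the first equality in (17),
$$
1-\pi_n\le\int_0^1e^{-(M-1)v(p_++p_0)}dv\le\frac1{(M-1)(p_++p_0)}.
$$
By the moment inequality, $\mathbb P_B[|T|>c\sqrt n]=O(1/n)$. Outside this event, if $Z\in[k,k+1]$ and $C|T|^2\le k/2$, then (29) gives $1-\pi_n\le Ce^{-k/2}$. Using (26) for the remaining values of $T$, the middle term of (27) is at most
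$$
Cn^{-1/2}\sum_{k\ge0}\big(e^{-k/2}+(1+k)^{-2}\big)+O(1/n)=O(n^{-1/2}).
$$
Thus $\bar p_e$ equals the right-hand side of (28). Since $\mathsf Q^{-1}$ is Lipschitz near $\epsilon$, (13) follows. ∎
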